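# Partially Set-Driven Learners Are Already Strongly Bc-Locking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the strongly locking normal form for behaviorally correct learning from text. Kötzing, Schirneck, and Seidel (2017) proved that a partially set-driven learner can be replaced by a strongly **Bc**-locking one, provided that its learning restriction allows for simulation on equivalent text. They modify the learner, recover the restriction by a simulation, and then apply the locking lemma of Blum and Blum.

We show that no replacement is needed: every partially set-driven learner is strongly **Bc**-locking as it stands. The proof is one short diagonalization from the definitions. Since the learner does not change, the normal form follows for all learning restrictions.

**Keywords:** behaviorally correct learning, language identification in the limit, locking sequence, normal form, partially set-driven learning

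## 1. Introduction

In the model of Gold (1967), a learner reads a *text*, an unending list of the members of an unknown language, and proposes a description of the language after each entry. It is *behaviorally correct* (**Bc**; Case and Lynes, 1982; Osherson and Weinstein, 1982) on the language if, on each text for it, only finitely many proposals are wrong. For instance, a learner reading a list of the even numbers may offer a new program in every round, as long as almost all these programs enumerate the even numbers.

Many arguments about learners start from a *locking sequence*, a finite input after which no data from the target can lead the learner astray. Blum and Blum (1975) showed that successful learners have such sequences. A particular text, however, need not begin with one. If every text for every language it learns does, the learner is called *strongly locking*. For syntactic convergence, this property is part of the normal form of Fulk (1990), and Kötzing and Palenta (2016) obtained it for full-information learners under all delayable restrictions.

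Kötzing, Schirneck, and Seidel (2017) took up the semantic version. Their leading result concerns *partially set-driven* (**Psd**) learners (Schäfer-Richter, 1984), which see only the set of data presented and the number of rounds that have passed. It is the theorem we reprove.

**Theorem** (Kötzing et al., 2017, Theorem 5) *If $\delta$ allows for simulation on equivalent text, then each class in $[\mathbf{TxtPsd}\delta\mathbf{Bc}]$ has a strongly **Bc**-locking $\mathbf{TxtPsd}\delta\mathbf{Bc}$-learner.*

Their proof, the simplest earlier one known to us, replaces a learner $h$ by $h'(D,t)=h(D,2t)$. It then has three steps. A simulation on the text with all entries doubled shows that $h'$ still satisfies $\delta\mathbf{Bc}$. The lemma of Blum and Blum, itself proved by diagonalization, supplies a locking information for $h$. Finally, a counting argument shows that $h'$ gets past this information on every text. The normal form was later used by Doskoč and Kötzing (2020a) to study cautious learning. A related one for language generation, again obtained by transforming the given device, is due to Li et al. (2026).

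We show that the diagonalization alone suffices. As Blum and Blum did, we assemble a bad text from inputs on which the learner errs. The one addition is to choose each error with *as few pauses and repetitions as possible*. Errors that branch off a text at different places can then be rearranged to lie on a common text. Taking minima to obtain a monotone subsequence is a familiar device from proofs of the lemma of Dickson (1913). Here it removes the new learner, the simulation, the counting argument, and the hypothesis on $\delta$. The conclusion that locking is automatic was known for set-driven and for non-U-shaped learners (Kötzing et al., 2017, Theorem 4 and the proof of Theorem 7). We are not aware of an earlier statement of it for partially set-driven learners.

Section 2 fixes the notation and Section 3 contains the proof. In Section 4 we draw consequences for set-drivenness, and Section 5 concludes.

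## 2. Language Learning in the Limit

We use the setting of Kötzing et al. (2017). A *language* is a computably enumerable set $L\subseteq\mathbb N$, and $W_e$ is the language with index $e$. The *content* of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers occurring in it, where $\#$ stands for a pause. A *text for $L$* is an infinite such sequence $T$ with content $L$. Its prefix of length $n$ is written $T[n]$.

A *learner* is a partial computable function $h$. Its hypothesis $p(n)$ at position $n$ of $T$ is

- $h(T[n])$ for a full-information (**G**) learner,
- $h(\mathrm{content}(T[n]),n)$ for a partially set-driven (**Psd**) learner,
- $h(\mathrm{content}(T[n]))$ for a set-driven (**Sd**) learner.

The learner **Bc**-*learns* $L$ if, on every text for $L$, the sequence $p$ is total and $W_{p(n)}=L$ for almost all $n$. A *learning restriction* is any predicate $\delta$ on pairs $(p,T)$. For $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$, a $\beta$-learner $\mathbf{Txt}\beta\delta\mathbf{Bc}$-*learns* $L$ if it **Bc**-learns $L$ and satisfies $\delta$ on all texts for $L$. The classes of languages learned in this sense by a single learner form $[\mathbf{Txt}\beta\delta\mathbf{Bc}]$. We drop $\delta$ when nothing is required.

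A restriction $\delta$ *allows for simulation on equivalent text* if $\delta(p,T')$ implies $\delta(p\circ r,T)$ whenever $T$ and $T'$ have equal content, $r$ is non-decreasing and unbounded, and $\mathrm{content}(T[n])=\mathrm{content}(T'[r(n)])$ for all $n$. We will not use this property.

## 3. Strongly Locking Learners

An *information* is a pair $(D,t)$ with $D\subseteq\mathbb N$ finite and $t\ge|D|$. The information of a finite sequence $\sigma$ is $I(\sigma)=(\mathrm{content}(\sigma),|\sigma|)$. We say that $(D',t')$ *extends* $(D,t)$ if $D\subseteq D'$ and $t'-t\ge|D'\setminus D|$. As in Doskoč and Kötzing (2020b), we write this as $(D,t)\preceq(D',t')$.

Call $t-|D|$ the *slack* of $(D,t)$. It counts the pauses and repetitions in the input. In these terms,

$$
(D,t)\preceq(D',t')\quad\Longleftrightarrow\quad D\subseteq D'\ \text{ and }\ t-|D|\le t'-|D'|. \tag{1}
$$

In particular, $\preceq$ is transitive, and $I(T[n])\preceq I(T[m])$ for every text $T$ and all $n\le m$.

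An *error* of a **Psd**-learner $h$ on $L$ is an information $(D,t)$ with $D\subseteq L$ such that $h(D,t)$ is not an index for $L$. An information $(D,t)$ with $D\subseteq L$ is **Bc**-*locking* for $h$ on $L$ if no error extends it. The learner is *strongly* **Bc**-*locking* if, for every language $L$ it **Bc**-learns and every text $T$ for $L$, some $I(T[n])$ is **Bc**-locking for $h$ on $L$.

The notions for **G**- and **Sd**-learners are analogous. A finite sequence over $L\cup\{\#\}$ is **Bc**-locking if the learner outputs an index for $L$ on it and on all its continuations over $L\cup\{\#\}$. A finite set $D\subseteq L$ is **Bc**-locking if the learner does so on all finite $D'$ with $D\subseteq D'\subseteq L$.

**Theorem 1** *Every **Psd**-learner is strongly **Bc**-locking.*

**Proof** Let $h$ **Bc**-learn $L$, let $T$ be a text for $L$, and suppose that no $I(T[n])$ is **Bc**-locking. For each $n$, choose among the errors extending $I(T[n])$ one of *least slack*, say $(D_n,t_n)$. Then

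$$
\mathrm{content}(T[n])\subseteq D_n\subseteq L\qquad\text{and}\qquad t_n\ge n. \tag{2}
$$

Fix $n$. For $m\ge n$, the error $(D_m,t_m)$ also extends $I(T[n])$, so its slack is at least that of $(D_n,t_n)$. Since $D_n$ is a finite subset of $L$, all large $m$ also satisfy $D_n\subseteq\mathrm{content}(T[m])\subseteq D_m$. By (1), $(D_n,t_n)\preceq(D_m,t_m)$ for all large $m$. Hence there are $n_0<n_1<\cdots$ with

$$
(D_{n_0},t_{n_0})\preceq(D_{n_1},t_{n_1})\preceq\cdots .
$$

Start with the empty sequence. For $i=0,1,\dots$, append each element of $D_{n_i}$ not yet listed, and then pauses until the length is $t_{n_i}$. The definition of $\preceq$ leaves enough room for this, and the sequence after step $i$ has information $(D_{n_i},t_{n_i})$. By (2), the result is a text for $L$ on which $h$ errs infinitely often, a contradiction. ■

The theorem of Kötzing, Schirneck, and Seidel follows, now without its hypothesis.

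**Corollary 2** *For every learning restriction $\delta$, each class in $[\mathbf{TxtPsd}\delta\mathbf{Bc}]$ has a strongly **Bc**-locking $\mathbf{TxtPsd}\delta\mathbf{Bc}$-learner.*

**Proof** By Theorem 1, any $\mathbf{TxtPsd}\delta\mathbf{Bc}$-learner for the class will do. ■

Just before their Theorem 5, Kötzing et al. (2017) remark that **Psd**-learners can fail to be strongly locking. Theorem 1 rules this out for **Bc**-locking. The remark is true for *syntactic* locking, where all extensions must receive the same correct index. The next proposition shows this, and also that Theorem 1 does not carry over to full information.

**Proposition 3**

(i) *Some **Psd**-learner converges syntactically to an index for $\mathbb N$ on all texts for $\mathbb N$, yet reaches no syntactically locking information on the text $0,1,2,\dots$*

(ii) *Some **G**-learner is not strongly **Bc**-locking.*

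**Proof** For (i), take distinct indices $a,b$ for $\mathbb N$. Output $a$ if the slack is zero and $b$ otherwise. This learner changes its hypothesis at most once on any text. After any prefix of $0,1,2,\dots$, a pause causes such a change.

For (ii), output an index for $\emptyset$ on the sequences $(0,1,\dots,n-1,\#)$, $n\in\mathbb N$, and an index for $\mathbb N$ on all others. A text has at most one prefix of the first kind, so the learner **Bc**-learns $\mathbb N$. After any prefix of $0,1,2,\dots$, a pause produces a wrong hypothesis. ■

## 4. Set-Drivenness

An **Sd**-learner is a **Psd**-learner that ignores its second argument. Thus Theorem 1 includes Theorem 4 of Kötzing et al. (2017), that all **Sd**-learners are strongly **Bc**-locking. On infinite languages, arbitrary **Psd**-learners also lock on a finite set alone, whatever the number of rounds.

**Corollary 4** *If a **Psd**-learner $h$ **Bc**-learns an infinite language $L$, then there is a finite $F\subseteq L$ such that $W_{h(D,t)}=L$ for all finite $D$ with $F\subseteq D\subseteq L$ and all $t\ge|D|$.*

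**Proof** Apply Theorem 1 to a text for $L$ without pauses or repetitions. This gives a **Bc**-locking information $(F,|F|)$ of slack zero. By (1), every information $(D,t)$ with $F\subseteq D$ extends it. ■

Kötzing et al. (2017, Theorem 6) pair their normal form with a converse for unrestricted learning. One direction of their equivalence is now immediate from Theorem 1. For completeness we include the other, by their sorting argument.

**Corollary 5** *A class is in $[\mathbf{TxtPsdBc}]$ exactly when it is **Bc**-learned by some strongly **Bc**-locking **G**-learner.*

**Proof** For a **Psd**-learner $h$, the **G**-learner $\sigma\mapsto h(I(\sigma))$ learns the same languages. It is strongly **Bc**-locking by Theorem 1, because $\sigma$ is **Bc**-locking whenever $I(\sigma)$ is.

Conversely, let $h$ be a strongly **Bc**-locking **G**-learner. Let $g(D,t)$ be the output of $h$ on the increasing listing of $D$, filled up with pauses to length $t$. Suppose $h$ **Bc**-learns $L$. Then $g(D,t)$ is defined for $D\subseteq L$, as the listing is a prefix of a text for $L$. The increasing text for $L$, followed by pauses if $L$ is finite, has a **Bc**-locking prefix $\sigma$. Whenever $\mathrm{content}(\sigma)\subseteq D\subseteq L$ and $t\ge|\sigma|$, the listing starts with $\sigma$, so $W_{g(D,t)}=L$. These conditions hold at almost all positions of any text for $L$. ■

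## 5. Conclusion and Future Work

Strong **Bc**-locking is a property of every partially set-driven learner. It can therefore be assumed together with any other requirement on such a learner, such as totality or consistency on all texts, with nothing to check about compatibility.

Kötzing et al. (2017) asked whether their general normal form also holds for full-information learners. We do not settle this. Proposition 3 shows that a positive answer would, in general, require changing the learner.
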